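# Hebbian Plasticity Without a Tutor Rescales a Weakly Adapting Continuous Attractor: A Critical Weight Decay in the Slow-Learning Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous attractor neural network can learn its recurrent weights from a moving tutor and then sustain a traveling bump on its own. We ask what becomes of these weights if the tutor is removed and plasticity stays on. We study the model of Emina and Kropff, whose weights decay with an exponent $\beta$, in its slow-learning form: symmetric, translation-invariant weights on the line, with updates averaged over the position of the bump. No Gaussian ansatz is imposed. We assume weak and slow adaptation, strong normalization, $\beta$ near $1/2$, and initial weights near the learned Gaussian. We prove that the shape of the connectivity is stable, while its width obeys a scalar law with a sharp threshold $\beta_c>1/2$, which we compute to first order in the adaptation strength. Below $\beta_c$ the attractor collapses. At the value $\beta=1/2$ used for training, its width and speed decay as $1/t$, so the bump covers only a logarithmic distance. Without background current, the attractor spreads above $\beta_c$, and at $\beta_c$ it settles on a line of equilibria with different speeds. Above $\beta_c$, a weak inhibitory current stabilizes a unique width if normalization is strong enough.

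## I. Introduction

Continuous attractor neural networks (CANNs) represent a variable such as position by a bump of activity. Firing-rate adaptation sets the bump in motion, at a speed proportional to the width of the recurrent connectivity [1]. If this motion is used for path integration, the width acts as the network's unit of length.

Several models show how connectivity suitable for path integration can be learned [2,3]. In rats, the gain of integration is recalibrated by landmarks, and the change persists after their removal [4]. Plasticity mechanisms for this recalibration have been proposed [5].

Emina and Kropff [6] recently gave an analytically tractable account of such learning. They combine the Gaussian CANN [1,7] with a Hebbian rule whose decay term is a power $\beta$ of the weight. With $\beta=1/2$, a moving tutor imprints a Gaussian recurrent kernel. The network then sustains a traveling bump without the tutor, and a uniform current modulates its speed.

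Their analysis of the tutor-free network treats the learned kernel as fixed, as does a recent theory of replay on a learned ring [8]. The learning rule, however, responds to internally generated activity just as it does to driven activity. **Does the attractor preserve its unit of length when it learns from its own bump?** Synaptic heterogeneity [9] and plasticity under weak input [10] are known to break continuous attractors into discrete ones. Our question concerns a different failure, which leaves translation invariance intact. We know of no earlier treatment of it.

In this work we answer the question for the averaged learning dynamics near the Gaussian state, with weak and slow adaptation, strong normalization, and $\beta$ near $1/2$. We first show that $\beta=1/2$ is critical for a resting bump. We then construct the traveling bump and find that its motion raises the critical exponent. Finally, we prove a nonlinear evolution law for the width and determine its outcome on both sides of the threshold. The effect is carried by the second Hermite mode, which the two-mode projection of Ref. [6] discards.

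## II. Results

### A. The Model Without a Tutor

With the feedforward input removed, the network of Ref. [6] is

$$
\tau\partial_tU=-U-V+\rho_c\!\int W(x,x')r(x')\,dx'+I_0,\qquad \tau_v\partial_tV=-V+mU,
$$

$$
r=\frac{U_+^2}{B},\qquad B=1+k\rho_c\!\int U_+^2,\qquad 
\partial_tW(x,x')=\eta_W\,r(x)\big[r(x')-\alpha_WW(x,x')^\beta\big].
\tag{1}
$$

Here $U$ is the membrane potential, $V$ is the adaptation variable, $r$ is the rate, and $U_+=\max(U,0)$. The uniform current $I_0\le0$ is constant.

We adopt the slow-learning description used in Ref. [6]. The bump circulates on a ring of length $L$, long enough for integrals to be taken over $\mathbb R$. The weights are an even function of $x-x'$. The activity is the traveling bump of the current weights, and weight updates are averaged over its position.

Measure rates in units of $1/(k\rho_c)$, weights in units of $\bar W=(\alpha_Wk\rho_c)^{-1/\beta}$, and potentials and currents in units of $\bar W/k$. Write $U=u(x-vt)-\theta$ and set

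$$
\ell=v\tau_v,\qquad \mu=\frac{m\tau_v}{\tau},\qquad \theta=-\frac{I_0}{1+m},\qquad g=\frac{k}{\rho_c\bar W^2},\qquad T=\frac{\eta_W\,t}{L\bar Wk^2\rho_c^2}.
$$

Eliminating $V$ with $E_\ell u(x)=\int_0^\infty e^{-a}u(x+\ell a)\,da$ gives the bump equation

$$
u+mE_\ell u-\frac{m\ell}{\mu}u'=W*p,\qquad p=\frac{(u-\theta)_+^2}{g+\int(u-\theta)_+^2}.
\tag{2}
$$

The averaged learning rule is

$$
\partial_TW=N\,(Q-W^\beta),\qquad N=\int p,\qquad Q(x)=\frac1N\int p(y+x)\,p(y)\,dy .
\tag{3}
$$

All our theorems concern Eqs. (2) and (3). A *bump* is a solution $u\in H^1(\mathbb R)$ of Eq. (2) with $p\not\equiv0$. An *equilibrium* is a kernel and a bump with $W^\beta=Q$. Small $g$ corresponds to strong normalization, $B\gg1$. Weak and slow adaptation means small $m$ at fixed $\mu$, and the threshold for spontaneous motion is $\mu=1$ [1].

The equations contain a scaling law. For $\sigma>0$ define

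$$
S_\sigma W(x)=\sigma^{-1/\beta}W(x/\sigma),\qquad \theta_\sigma=\theta\,\sigma^{1/\beta},\qquad g_\sigma=g\,\sigma^{2/\beta-1}.
\tag{4}
$$

If $(u,p,\ell)$ solves Eq. (2) for $(W,\theta_\sigma,g_\sigma)$, then $(S_\sigma u,\ \sigma^{-1}p(\cdot/\sigma),\ \sigma\ell)$ solves it for $(S_\sigma W,\theta,g)$. Equation (3) is preserved up to a factor $\sigma^{1/\beta-1}$ in its rate. In particular, the network has no preferred width or speed when $\theta=g=0$.

### B. Resting Bumps and the Exponent 1/2

A Gaussian kernel of variance $\sigma^2$ holds a resting bump whose rate also has variance $\sigma^2$. The kernel $Q^{1/\beta}$ taught by this bump has variance $2\beta\sigma^2$, so the loop closes only at $\beta=1/2$. This conclusion does not depend on assuming a Gaussian shape.

**Theorem 1.** *Let $\theta=0$, $g,m\ge0$ and $0<\beta\le1$. If an equilibrium with $\ell=0$ exists, then $\beta=1/2$, and its kernel and bump are Gaussian.*

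The proof is in Appendix A. At $\beta=1/2$ the equilibrium equations are the Euler–Lagrange equations of the sharp Young inequality [11,12] for $\iint p(x)W(x-y)p(y)$, with all three exponents equal to $3/2$. The learned attractor is an extremizer of this scale-invariant inequality.

Our reference state is the equilibrium of unit width at $m=\theta=g=0$:

$$
p_0=\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad Q_0=\frac{e^{-x^2/4}}{\sqrt{4\pi}},\qquad W_0=Q_0^2,\qquad u_0=W_0*p_0=\frac{e^{-x^2/4}}{4\sqrt2\,\pi}.
\tag{5}
$$

Up to scaling, $W_0$ is the Gaussian kernel of Ref. [6] in the limit of strong normalization.

### C. Traveling Bumps and the Critical Exponent

Let $X$ be the space of even, continuous, square-integrable functions vanishing at infinity, with norm $\|\cdot\|=\|\cdot\|_2+\|\cdot\|_\infty$. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ product and put

$$
h=x^2-\tfrac23,\qquad \zeta_0=hW_0 .
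$$

We say that $W$ has *unit width* if $\langle W-W_0,\zeta_0\rangle=0$. A small rescaling brings any kernel near $W_0$ to unit width.

For $\mu>1$, define $\ell_0>0$ and $b(\mu)>0$ by

$$
\int_0^\infty a\,e^{-a-\ell_0^2a^2/6}\,da=\frac1\mu,
\tag{6}
$$

$$
b(\mu)=\frac{\ell_0^2}{2}\int_0^\infty a^2e^{-a-\ell_0^2a^2/6}\,da=\frac{3(\mu-1)-\ell_0^2}{2\mu}.
\tag{7}
$$

The integral in Eq. (6) decreases strictly from $1$ to $0$, so $\ell_0$ is unique. The second form of $b$ follows by integration by parts.

**Theorem 2.** *Fix $\mu>1$, and let $m>0$ and $\theta,g\ge0$ be sufficiently small.*

*(a) Every kernel near $W_0$ in $X$ has a bump with $(u,\ell)$ near $(u_0,\ell_0)$ in $H^1\times\mathbb R$. This bump is unique there up to translation. Suitably centered, it tends to $(u_0,\ell_0)$ as $(W,m,\theta,g)\to(W_0,0,0,0)$.*

*(b) There is exactly one pair $(\Phi,\beta_*)$ near $(W_0,1/2)$ such that $\Phi$ has unit width and, with this bump, is an equilibrium for the exponent $\beta_*$. As $(m,\theta,g)\to0$,*

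$$
\beta_*(\theta,g)=\beta_c+\big(6\sqrt3\,\pi+o(1)\big)\theta,\qquad 
\beta_c=\frac12+b(\mu)\,m+o(m),
\tag{8}
$$

*where $\beta_c$ depends only on $m$ and $\mu$.*

The proof is in Appendix B. Since $b>0$, the traveling bump has no equilibrium near the Gaussian at $\beta=1/2$. Adaptation subtracts displaced copies of the bump from the potential. This narrows the bump, which then teaches a kernel narrower than the one that supports it.

Equation (6) is the constant-velocity condition of the phase reduction of Park and Ermentrout [13], evaluated for the Gaussian model. The projection method [1,6] gives $\ell=2\sqrt{\mu-\sqrt\mu}$ instead. We have $\ell_0^2\sim\mu-1$ as $\mu\downarrow1$ and $\ell_0^2\sim3\mu$ as $\mu\to\infty$. The ratio of $\ell_0$ to the projected value therefore tends to $1/\sqrt2\approx0.71$ and to $\sqrt3/2\approx0.87$ in these two limits. The empirical correction factor $0.72$ of Ref. [6] lies between them.

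### D. Rescaling of the Learned Attractor

We now let the weights evolve, using in Eq. (3) the bump of Theorem 2(a) and its rescalings. By Eq. (4) we may take the initial width to be near one. Define

$$
K=\frac{64\sqrt\pi}{27\sqrt3},\qquad \Delta(\sigma)=\beta-\beta_*(\theta_\sigma,g_\sigma).
$$

**Theorem 3.** *Fix $\mu>1$ and $0<\varepsilon\le1/20$. There are $c,\delta>0$ with the following property. Suppose that $W(0)\in X$ is nonnegative and*

$$
0<m\le\delta,\qquad |\beta-\tfrac12|\le\delta,\qquad 0\le\theta,g\le\delta,\qquad \|W(0)-W_0\|\le\delta .
$$

*Then Eq. (3) has a unique nonnegative solution, with a $C^1$ width $\sigma(T)$ satisfying $|\ln\sigma(0)|\le\varepsilon$. The solution continues as long as $\sigma$ stays bounded and $\theta_\sigma,g_\sigma<2\delta$. Throughout this time,*

$$
\|S_\sigma^{-1}W-W_0\|\le\varepsilon,\qquad \Big|\frac{v\tau_v}{\sigma}-\ell_0\Big|\le\varepsilon .
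\tag{9}
$$

*In the time variable $s=\int_0^TN\sigma^{1/\beta-1}dT'$, the width obeys*

$$
\Big|\frac{d\ln\sigma}{ds}-K\Delta(\sigma)\Big|\le\varepsilon K|\Delta(\sigma)|+\varepsilon c\,e^{-cs}.
\tag{10}
$$

*This has the following consequences.*

*(i) **Collapse.** If $\beta<\beta_c$, the solution exists for all $T$ and $\sigma\to0$. Every limit point, as $T\to\infty$, of*

$$
\frac{\sigma(T)^{1-1/\beta}}{(1/\beta-1)\,K\,(\beta_c-\beta)\,T}
$$

*lies in $[1-\varepsilon,1+\varepsilon]$.*

*(ii) **Memory of the width.** If $\beta=\beta_c$ and $\theta=0$, there is a curve of equilibria parametrized by the width. The solution converges exponentially to one of them, and $|\ln(\sigma(\infty)/\sigma(0))|\le\varepsilon$.*

*(iii) **Spreading.** If $\beta>\beta_c$, $\theta=0$ and $g>0$, the width reaches in finite time the value at which $g_\sigma=2\delta$. If instead $g=0$, it diverges in finite time.*

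*(iv) **Selection of a width.** If $\beta>\beta_c$, $\theta>0$ and $g\le\theta^2$, the solution converges exponentially to an equilibrium independent of $W(0)$. As $\delta\to0$, its width satisfies*

$$
\sigma_*=\big(1+o(1)\big)\Big(\frac{\beta-\beta_c}{6\sqrt3\,\pi\,\theta}\Big)^{\beta}.
\tag{11}
$$

The proof is in Appendix C. Although the shape stays close to Gaussian, the width can change by an arbitrarily large factor.

### E. Consequences for Path Integration

Under the hypotheses of Theorem 3, the training value $\beta=1/2$ falls in case (i). At late times, Eqs. (8) and (9) give

$$
\sigma(T)\approx\frac{1}{K\,b(\mu)\,m\,T},\qquad v(T)\approx\frac{\ell_0}{K\,b(\mu)\,m\,\tau_v\,T},
\tag{12}
$$

with relative errors that can be made arbitrarily small by decreasing $\delta$. A network trained to report steady running therefore reports a distance that grows only as $\ln T$.

In this regime both $v$ and $d\ln\sigma/dT$ are proportional to $\sigma$, up to the same errors. Each lap of the ring thus shrinks the attractor by nearly the same factor. If that change is small initially, as averaging requires, it remains small during the collapse.

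Case (iv) provides a restoring mechanism. A wider kernel has weaker synapses and produces a lower bump. A fixed inhibitory current removes a larger fraction of a lower bump, and so narrows it more. The resulting width is set by the network's parameters and retains no information about the tutor.

## III. Discussion

In the regime studied here, ongoing plasticity preserves the Gaussian shape of the attractor but generally changes its scale. The exponent $1/2$, which matches recurrent and feedforward widths during training, also makes the autonomous resting network scale-critical. Nothing then opposes the narrowing caused by adaptation.

Among the four cases of Theorem 3, the learned width is retained only at $\beta=\beta_c$ with zero current. There the weights themselves form a line attractor, which stores a speed. This resembles the persistence of recalibrated gain [4], but it requires tuning $\beta$ to the adaptation parameters. Reducing plasticity when the tutor is absent would avoid this tuning. Equation (9) also gives a signature of the drift: field width and intrinsic speed change together, while the time for which a neuron fires on each pass stays nearly constant.

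Our results have several limits.

- We take the averaged description as the model. We do not derive it rigorously from Eq. (1), and we do not treat perturbations that break translation invariance.
- In a finite network, the description fails when the width approaches the neuron spacing or the ring length.
- Positive currents produce a nonintegrable background rate on the line and are not covered. Neither are time-varying currents.
- The constant $\delta$ is not explicit. The values $m=0.2$ and $\tau_v/\tau=40$ of Ref. [6] give $\mu=8$, $b\approx0.44$, and the first-order estimate $\beta_c\approx0.59$. We have not proved that this $m$ is small enough.

## Appendix A: Resting Equilibria

We prove Theorem 1. Put $I=W*p=(1+m)u$ and $P=NQ$, so that $p\propto I^2$ and $P\propto W^\beta$. Since $u\in H^1$, we have $p,p'\in L^1\cap L^2$. Hence $Q$, $W=Q^{1/\beta}$ and $I$ are integrable $C^1$ functions with bounded, integrable derivatives, and $W\le CQ$.

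The kernel is positive near zero. The set $\{p>0\}=\{I>0\}$ therefore contains a neighborhood of fixed size around each of its points. It follows that $p$, $Q$ and $W$ are positive everywhere.

The function $\omega=\min(|x|,n)$ is subadditive. Thus $\int\omega W$ and $\int\omega I$ are at most $C\int\omega p$, with $C$ independent of $n$. Since $p/I\to0$ at infinity, $\int\omega p\le C'+\frac12\int\omega p$. So $p$ has a finite first moment, and the following integrals converge absolutely.

Let $A=\int Ip=\int WP>0$. Integrating by parts, and using that $W'$ is odd,

$$
-\frac A3=\int xI'p=\iint x\,W'(x-y)p(x)p(y)=\frac12\int zW'(z)P(z)\,dz=-\frac{A}{2(1+\beta)} .
$$

This identity of Pohozaev type forces $\beta=1/2$.

To identify the shape we use the score computation behind the Blachman–Stam inequality [14], which also appears in a heat-flow proof of Young's inequality [15]. Let

$$
f=p'/p=2I'/I,\qquad a=W'/W,\qquad F=\int p'I'=\int W'P' .
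$$

Against the measure $p(x)W(x-y)p(y)\,dx\,dy$, the functions

$$
f(x)^2,\qquad f(x)f(y),\qquad a(x-y)f(x),\qquad a(x-y)^2
$$

have integrals $2F$, $F$, $F$ and $F/\beta$. Exchanging $x$ and $y$ gives $2F$ for $f(y)^2$ and $-F$ for $a(x-y)f(y)$. Therefore

$$
\iint\big[f(x)-f(y)-a(x-y)\big]^2p(x)W(x-y)p(y)=\Big(\frac1\beta-2\Big)F=0 .
$$

Thus $f(x)-f(y)$ depends only on $x-y$. Being continuous, $f$ is affine. Hence $p$ is Gaussian, and so are $u$ and $W$. ∎

## Appendix B: Hermite Modes and Traveling Solutions

### 1. The Hermite basis

Hermite modes are the standard tool for the Gaussian CANN [7]. Let $\nu$ be the centered Gaussian law of variance $2/3$. Its density is

$$
u_0p_0/A_0=W_0Q_0/A_0,\qquad A_0=1/(4\sqrt3\,\pi).
$$

Let $e_n$ be its orthonormal Hermite polynomials, and write $f_n=\int fe_n\,d\nu$. The operator $Mf=p_0*(p_0f)/Q_0$ averages $f$ over a Gaussian of mean $x/2$ and variance $1/2$. By Mehler's formula, $Me_n=2^{-n}e_n$.

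We use two Gaussian identities. Under a centered Gaussian of variance $a$,

$$
\mathbb E\,e_{2j}=q_j\big(\tfrac32a-1\big)^j,\qquad q_j=2^{-j}\binom{2j}{j}^{1/2}.
\tag{B1}
$$

Completing the square gives

$$
\int x\,\frac{u_0(x+d)}{u_0(x)}\,d\nu=-\frac d3e^{-d^2/6},\qquad 
\int h\,\frac{u_0(x+d)}{u_0(x)}\,d\nu=\frac{d^2}{9}e^{-d^2/6}.
\tag{B2}
$$

The generator of $S_\sigma^{-1}$ is $\Lambda=x\partial_x+1/\beta$. At $\beta=1/2$,

$$
\Lambda W_0=(2-x^2)W_0,\qquad \langle\Lambda W_0,\zeta_0\rangle=-\frac{3}{64\pi^{3/2}}\ne0 .
\tag{B3}
$$

This is why unit width can be imposed by a small rescaling.

### 2. Function spaces

We need the following form of the implicit function theorem. Let $F(y,\lambda)$ be $C^1$ in $y$. Suppose that $F(y_0,\lambda)\to0$, and that $D_yF(y,\lambda)$ tends in norm to an invertible operator $\mathcal A$, as $(y,\lambda)\to(y_0,\lambda_0)$. Then $y\mapsto y-\mathcal A^{-1}F(y,\lambda)$ is a contraction near $y_0$. So $F$ has a locally unique zero, given by

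$$
y(\lambda)=y_0-\mathcal A^{-1}F(y_0,\lambda)+o\big(\|F(y_0,\lambda)\|\big).
\tag{B4}
$$

The zero is $C^1$ in any parameters in which $F$ is jointly $C^1$.

For $i=0,1$, let $L^2_i$ and $H^1_i$ be the spaces with weight $(1+|x|)^i$ multiplying the function and, for $H^1_i$, its derivative. Let $Z_i$ consist of the $f\in H^1_i$ with $f,f'\in L^1$. Note that $Z_1=H^1_1$. Multiplication $H^1_i\times H^1_i\to Z_i$ and convolution $L^2_i\times Z_i\to H^1_i$ are bounded.

The map $(u,\theta)\mapsto(u-\theta)_+$ is continuous from $H^1_i\times[0,\infty)$ to $H^1_i$. This follows by dominated convergence, because $u'=0$ almost everywhere on $\{u=\theta\}$. Consequently, near $u_0$, the rate $p\in Z_i$ is $C^1$ in $u$, with derivative continuous in $(u,\theta,g)$. For $i=1$ it is jointly $C^1$ in $(u,\theta,g)$, one-sidedly at $\theta=0$.

Since $E_\ell=(1-\ell\partial_x)^{-1}$, the operator on the left of Eq. (2) has inverse

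$$
H=(1+mE_{m\ell/\mu}E_\ell)^{-1}E_{m\ell/\mu}.
$$

On all the spaces above, $\|E_\ell\|\le1+\ell$ and $\ell\partial_\ell E_\ell=E_\ell^2-E_\ell$. For small $m$ and $\ell$ near $\ell_0$, the operator $H$ is therefore $C^1$ in $\ell$, and $H$ and $\partial_\ell H$ are uniformly bounded. They commute with convolution. Applied to a fixed Schwartz function, both $H-1$ and $\partial_\ell H$ are $O(m)$, as follows from

$$
H-1=-mH\big(E_\ell-\ell\partial_x/\mu\big).
\tag{B5}
$$

### 3. Construction of the bump

For even $W\in L^2_i$, we solve for $(u,\lambda,\ell)\in H^1_i\times\mathbb R^2$ the system

$$
u-H(W*p+\lambda u_0')=0,\qquad 
\mathcal M:=\int p'\,(\mu E_\ell u-\ell u')=0,\qquad 
\langle u,u_0'\rangle=0 .
\tag{B6}
$$

We have $\int p'u=0$ because $p$ is a function of $u$, and $\int p'(W*p)=0$ because $W$ is even. Applying $H^{-1}$ to the first equation and pairing with $p'$ therefore gives

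$$
(m/\mu)\,\mathcal M=\lambda\langle p',u_0'\rangle .
$$

Near $u_0$, a solution of Eq. (B6) thus has $\lambda=0$ and is a bump. Conversely, for $m>0$ every bump has $\mathcal M=0$, and a small translation enforces the third equation.

At the reference state, Eq. (B2) gives

$$
\mathcal M=\frac{A_0\ell}{3}\Big(\mu\int_0^\infty a\,e^{-a-\ell^2a^2/6}da-1\Big),
$$

which has a simple zero at $\ell_0$. The derivatives of $H(W*p)$ in $u$, $W$ and $\ell$ are

$$
(HW)*\delta p,\qquad \delta W*(Hp),\qquad (\partial_\ell H\,W)*p .
$$

By Section 2, they converge in operator norm as the reference state is approached.

Write $\delta u=u_0\phi$ and $\delta p=p_0\chi$, so that $\chi=2\phi-2\int p_0\phi$. The map $\delta u\mapsto\delta p$ is multiplication by a Gaussian plus a rank-one term. It is compact from $H^1$ to $L^2_1$. The linearization of Eq. (B6) is therefore the identity plus a compact operator.

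An element of its null space has $\phi\in L^2(\nu)$ and satisfies

$$
\phi-2M\phi+2\!\int p_0\phi+\lambda x/2=0 .
$$

Mode $1$ gives $\lambda=0$. The modes $n\ge2$ give $\phi_n=0$, and mode $0$ then gives $\phi_0=0$. The third equation removes $\phi_1$, and the simple zero of $\mathcal M$ gives $\delta\ell=0$. The linearization is invertible, which proves Theorem 2(a).

We also obtain a $C^1$ map $W\mapsto Q[W]$ from even $L^2_i$ to even $H^1_i$. Its derivative converges in norm at the reference state to an operator $\mathcal K$. Since $\mathcal Kw=2p_0*\delta p$, this operator is compact from $L^2$ to $H^1_1$.

For $w=W_0\psi$ with even $\psi\in L^2(\nu)$, the linearized bump equation is $\phi=M\psi+M\chi$. Hence $\chi_n=2\psi_n/(2^n-2)$ for $n\ge2$. The condition $\int p_0\chi=0$ determines $\chi_0$ through Eq. (B1). We obtain

$$
\frac{\mathcal Kw}{Q_0}=2M\chi=\sum_{j\ge1}\frac{4\,\psi_{2j}}{4^j-2}\big(4^{-j}e_{2j}-2^{-j}q_j\big).
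\tag{B7}
$$

The coefficient of $e_2$ is exactly $\psi_2/2$. For $j\ge2$, the factor multiplying $\psi_{2j}e_{2j}$ is at most $1/56$.

### 4. Construction of the equilibrium

We solve for $(W,\beta)\in(X\cap L^2_i)\times\mathbb R$ the system

$$
W-Q[W]^{1/\beta}=0,\qquad \langle W-W_0,\zeta_0\rangle=0 .
$$

The map $(Q,\beta)\mapsto|Q|^{1/\beta}$ is $C^1$ on this space for $\beta$ near $1/2$. The linearization is again the identity plus a compact operator.

An element $(W_0\psi,\delta\beta)$ of its null space satisfies

$$
\psi=2\,\mathcal K(W_0\psi)/Q_0+\delta\beta\,(x^2+2\ln4\pi).
$$

Because $\mathcal K(W_0\psi)$ is bounded, $\psi\in L^2(\nu)$. By Eq. (B7), mode $2$ gives $\delta\beta=0$, and the modes $n\ge4$ vanish. Mode $0$ then gives $\psi\propto2-x^2$. The width condition and Eq. (B3) force $\psi=0$.

The case $i=0$ gives existence and uniqueness of $(\Phi,\beta_*)$. The case $i=1$ gives the same solution and two further facts:

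- The solution is $C^1$ in $(\theta,g)$, with derivatives that converge as $(m,\theta,g)\to0$.
- The rate $p$ is bounded in $H^1_1$. Hence $Q'$ is bounded in $H^1_1$, and $x\Phi'=\beta_*^{-1}Q^{1/\beta_*-1}\,xQ'$ is bounded in $X$.

### 5. The critical exponent

By Eqs. (B4) and (B5), first variations in $m$ and $\theta$ exist and satisfy the linearized equations. With $f=(E_{\ell_0}u_0-\ell_0u_0'/\mu)/u_0$, these are

$$
\phi=M\psi+M\chi-mf,\qquad 
\chi=2\phi-\frac{2\theta}{u_0}+\text{const},\qquad 
\psi=4M\chi_{\rm even}+\delta\beta\,x^2+\text{const}.
$$

Let $[f]=\frac98\int hf\,d\nu$ denote the coefficient of $h$. Then

$$
[\phi]=\tfrac14[\psi]+\tfrac14[\chi]-m[f],\qquad [\chi]=2[\phi]-2\theta[1/u_0],\qquad [\psi]=[\chi]+\delta\beta .
$$

The unknown coefficients cancel, leaving

$$
\delta\beta=4m[f]+4\theta[1/u_0].
$$

Equation (B2) gives $4[f]=b(\mu)$. Also, $4[1/u_0]=\frac{9}{2A_0}\int hp_0=6\sqrt3\,\pi$.

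It remains to treat $g$. Given an equilibrium, multiply $p$ by $N^{-1}$, $W$ by $N^{-1/\beta_*}$, and $u$ and $\theta$ by $N^{-1-1/\beta_*}$. The result is an equilibrium with $g=0$ and the same exponent. After rescaling it to unit width, uniqueness gives

$$
\beta_*(\theta,g)=\beta_*(J\theta,0),
$$

where $J(\theta,g)$ is close to $1$ and is $C^1$ with bounded derivatives. Thus $\beta_c:=\beta_*(0,g)$ is independent of $g$, and $\partial_g\beta_*=O(\theta)$. This proves Eq. (8) and completes Theorem 2. ∎

These estimates also show that, for $\beta$ near $1/2$ and small $m,\theta_\sigma,g_\sigma$,

$$
\sigma\,\Delta'(\sigma)=-\big(12\sqrt3\,\pi+o(1)\big)\,\theta_\sigma .
\tag{B8}
$$

## Appendix C: Weight Stability and Rescaling

We prove Theorem 3 by separating the width from the shape, as in the modulation theory of solitary waves [16].

### 1. Damping of shape perturbations

Put $D_0=1/(2Q_0)\ge1$. At the reference state, Eq. (3) has linearization $\mathcal K-D_0$. Mode $2$ of Eq. (B7) gives

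$$
\langle\mathcal Kw,\zeta_0\rangle=\langle w,D_0\zeta_0\rangle .
\tag{C1}
$$

Since $D_0\zeta_0\in L^2$, this extends by density to all even $w\in L^2$.

**Lemma.** *There is an integer $n$ such that every even $w\in L^2$ with $|\langle w,\zeta_0\rangle|\le\|w\|_2/n$ satisfies*

$$
\langle\mathcal Kw,w\rangle-\int\min(D_0,n)\,w^2\le-\|w\|_2^2/n .
\tag{C2}
$$

*Proof.* First let $w=W_0\psi$ be orthogonal to $\zeta_0$, with $\int D_0w^2<\infty$. Then $\psi\in L^2(\nu)$. Put $\Sigma^2=\sum_{j\ge2}\psi_{2j}^2$. By Eq. (B7),

$$
\frac{\langle\mathcal Kw,w\rangle-\int D_0w^2}{A_0}\le-\frac{\psi_0^2}{2}-\frac{27}{56}\Sigma^2-\psi_0\Big(q_1\psi_2+\sum_{j\ge2}\frac{4\cdot2^{-j}q_j}{4^j-2}\psi_{2j}\Big).
\tag{C3}
$$

The function $W_0^2$ is proportional to the Gaussian density of variance $1/2$. From Eq. (B1) and its derivative in $a$, the mean of $he_{2j}$ under this density is $-\frac16(1+18j)(-\frac14)^jq_j$. Orthogonality to $\zeta_0$ therefore reads

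$$
q_1\psi_2=\frac4{19}\Big(\psi_0+\sum_{j\ge2}(1+18j)\big(-\tfrac14\big)^jq_j\psi_{2j}\Big).
$$

Substitute this into Eq. (C3) and drop the term $-\frac4{19}\psi_0^2$. For $j\ge2$, the coefficient of $\psi_0\psi_{2j}$ has modulus at most $(4j+2)4^{-j}q_j$. We have $q_j^2\le3/8$ and $\sum_{j\ge2}(4j+2)^216^{-j}<1/2$. The right side of Eq. (C3) is thus at most

$$
-\tfrac12\psi_0^2-\tfrac{27}{56}\Sigma^2+\tfrac12|\psi_0|\,\Sigma .
$$

This is negative unless $\psi_0=\Sigma=0$. In that case the constraint gives $\psi_2=0$, so $w=0$.

Now suppose that Eq. (C2) fails for every $n$, with unit vectors $w_n$. A subsequence converges weakly to some $w\perp\zeta_0$. Compactness of $\mathcal K$ and weak lower semicontinuity give

$$
\int D_0w^2\le\liminf\int\min(D_0,n)\,w_n^2\le\langle\mathcal Kw,w\rangle .
$$

By the first part, $w=0$. But the middle term is at least $1$, a contradiction. ∎

### 2. The rescaled equation

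Absorb $N$ into the time variable. For prescribed $Q\ge0$, the scalar equation $\dot W=Q-W^\beta$ has a unique nonnegative solution, because its right side decreases in $W$. Solutions with the same initial value satisfy, pointwise in $x$,

$$
0\le W\le W(0)+\int Q,\qquad |W_1-W_2|\le\int|Q_1-Q_2|,
$$

where the integrals are over time. Since $Q[W]$ is locally Lipschitz in $X$, Picard iteration gives local existence and uniqueness. The first bound and the boundedness of $\dot W$ give continuity in $X$, and a limit in $X$ at any finite endpoint. The solution can therefore be continued while its rescaling stays in the neighborhood of Theorem 2 and its width stays in a compact subset of $(0,\infty)$.

Fix a small $\eta>0$. Choose a smooth, even, compactly supported truncation $\zeta$ of $\zeta_0$, with $\|D_0(\zeta-\zeta_0)\|_2$ small compared with $\eta$. The truncation avoids differentiating $W^\beta$ where $W$ may vanish.

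Let $\Phi_\sigma$ be the equilibrium of Theorem 2 for the parameters $(\theta_\sigma,g_\sigma)$. Its exponent is $\beta-\Delta$. Define $\sigma$ and $w$ by

$$
S_\sigma^{-1}W=\Phi_\sigma+w,\qquad \langle w,\zeta\rangle=0 .
$$

By Eq. (B3), this determines a $C^1$ function $\sigma(T)$ while $w$ is small. Derivatives in $\sigma$ can be moved onto $\zeta$, so $W$ need not be differentiable in $x$.

We work on an interval where $\|w\|\le\rho$ and $\theta_\sigma,g_\sigma\le2\delta$. Below, $o(1)$ tends to zero with $\rho$ and $\delta$ at fixed $\zeta$. The constants $C$, $C_1$ and $c$ do not depend on $\eta$, $\rho$ or $\delta$.

With $\kappa=d\ln\sigma/ds$, Eq. (3) becomes

$$
\partial_sw-\kappa\Lambda w=G-Dw+\kappa\Psi+\Delta R .
\tag{C4}
$$

It holds classically along the curves $\sigma x=\text{const}$. The four terms on the right are as follows.

- $G=Q[\Phi_\sigma+w]-Q[\Phi_\sigma]$, evaluated at $(\theta_\sigma,g_\sigma)$. By Appendix B, $\|G-\mathcal Kw\|=o(1)\|w\|_2$.
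- $Dw=(\Phi_\sigma+w)^\beta-\Phi_\sigma^\beta$, where $D=\beta\int_0^1(\Phi_\sigma+aw)^{\beta-1}da$, and $Dw=0$ wherever $w=0$. On the support of $\zeta$, $D=D_0+o(1)$. Everywhere, $D\ge\beta(\Phi_\sigma+\rho)^{\beta-1}\ge\min(D_0,n)-o(1)$.
- $\Psi=\Lambda\Phi_\sigma-\sigma\partial_\sigma\Phi_\sigma$. It is bounded in $X$, and $\langle\Psi,\zeta\rangle=\langle(2-x^2)W_0,\zeta\rangle+o(1)$.
- $R=-\int_0^1\Phi_\sigma^{\beta-a\Delta}\ln\Phi_\sigma\,da$. It is bounded in $X$, because $|R|\le C\,Q[\Phi_\sigma]^{3/4}$ and $Q[\Phi_\sigma]$ is bounded in $L^1\cap L^\infty$. It converges uniformly to $R_0=-Q_0\ln W_0$.

### 3. Evolution of the width and shape

Pairing Eq. (C4) with $\zeta$ gives

$$
0=\kappa\big(\langle\Psi,\zeta\rangle+\langle w,\Lambda^*\zeta\rangle\big)+\langle G-Dw,\zeta\rangle+\Delta\langle R,\zeta\rangle .
$$

By Eq. (C1), the middle term is at most $\big(C\|D_0(\zeta-\zeta_0)\|_2+o(1)\big)\|w\|_2$ in modulus. Moreover,

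$$
\langle R_0,\zeta_0\rangle=\tfrac49A_0,\qquad -\frac{\langle R_0,\zeta_0\rangle}{\langle(2-x^2)W_0,\zeta_0\rangle}=K .
$$

For small $\rho$ and $\delta$ we conclude, using Eq. (B8) for the second bound, that

$$
|\kappa-K\Delta|\le\eta\big(|\Delta|+\|w\|_2\big),\qquad 
\Big|\frac{d\Delta}{ds}\Big|\le\eta\big(|\Delta|+\|w\|_2\big).
\tag{C5}
$$

Next, multiply Eq. (C4) by $w$. Integrate along the curves $\sigma x=\text{const}$ and then over space, applying Tonelli's theorem to $Dw^2\ge0$. For almost every $s$,

$$
\frac12\frac{d}{ds}\|w\|_2^2=\langle G,w\rangle-\int Dw^2+\kappa\Big(\frac1\beta-\frac12\Big)\|w\|_2^2+\langle\kappa\Psi+\Delta R,w\rangle .
$$

The Lemma applies because $w\perp\zeta$ and $\zeta$ is close to $\zeta_0$. Along each curve, $w$ is also damped at the rate $D-\kappa/\beta\ge1/2$. Together with Eq. (C5), these facts give, for small $\eta$ and in the sense of upper right derivatives,

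$$
\frac{d}{ds}\|w\|_2\le-3c\|w\|_2+C|\Delta|,\qquad 
\frac{d}{ds}\|w\|_\infty\le-3c\|w\|_\infty+C\big(\|w\|_2+|\Delta|\big).
$$

Hence $Y=\|w\|_\infty+\max(1,C/c)\|w\|_2$ satisfies $Y'\le-2cY+C_1|\Delta|$. By the second bound in Eq. (C5), for small $\eta$ the function $\Xi=Y-(2C_1/c)|\Delta|$ satisfies $\Xi'\le-c\,\Xi$. Therefore

$$
\|w(s)\|\le C\big(|\Delta(\sigma(s))|+\|w(0)\|\,e^{-cs}\big).
\tag{C6}
$$

Both $\Delta$ and $w(0)$ tend to zero with $\delta$. For small $\delta$, the right side is less than $\rho/2$, so the assumed bound $\|w\|\le\rho$ is never reached. Since $\kappa$ is bounded, the solution exists for all $s$ unless $\theta_\sigma$ or $g_\sigma$ reaches $2\delta$.

Equation (9) now follows from Theorem 2. Equation (10) follows from Eqs. (C5) and (C6), with $\eta$ chosen small in terms of $\varepsilon$.

### 4. The four regimes

The last term of Eq. (10) has total integral $\varepsilon$. Multiplying $\sigma$ by $e^{2\varepsilon}$ increases $\theta_\sigma$ and $g_\sigma$ by a factor less than $2$.

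**(i)** By Eq. (8), $\Delta\le\beta-\beta_c<0$. Hence

$$
\ln\sigma\le2\varepsilon-\tfrac12K(\beta_c-\beta)s .
$$

The solution exists for all $s$, and $T\to\infty$ with $s$. Also $\sigma\to0$, so $\Delta\to\beta-\beta_c$ and $N\to1$. The claimed rate follows from Eq. (10) and

$$
\frac{d}{dT}\sigma^{1-1/\beta}=-\Big(\frac1\beta-1\Big)N\kappa .
$$

**(ii)** Here $\Delta\equiv0$, so every $S_\sigma\Phi_\sigma$ is an equilibrium. By Eqs. (10) and (C6), $\kappa$ and $w$ decay exponentially, and $\ln\sigma$ changes by at most $\varepsilon$. The times $s$ and $T$ are comparable. The curve $\sigma\mapsto S_\sigma\Phi_\sigma$ is locally Lipschitz in $X$, so $W$ converges exponentially.

**(iii)** Here $\Delta\equiv\beta-\beta_c>0$, so $\ln\sigma\ge-2\varepsilon+\frac12K\Delta s$. If $g>0$, then $g_\sigma$ reaches $2\delta$ at a finite time. If $g=0$, then $N=1$, $\sigma\to\infty$, and the total time $\int_0^\infty\sigma^{1-1/\beta}ds$ is finite.

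**(iv)** At $\sigma_1=(\delta/\theta)^\beta\ge1$ we have $\theta_{\sigma_1}=\delta$ and $g_{\sigma_1}\le\delta$. By Eq. (8), $\Delta(\sigma_1)<0<\Delta(0^+)$. By Eq. (B8), $\Delta$ is strictly decreasing. It therefore has a unique zero $\sigma_*<\sigma_1$, which satisfies Eq. (11).

Put $q=\ln(\sigma/\sigma_*)$. Since $\Delta$ and $q$ have opposite signs, Eq. (10) confines $\sigma$ to the interval

$$
\big[e^{-2\varepsilon}\min(1,\sigma_*),\ e^{2\varepsilon}\max(1,\sigma_*)\big].
$$

On this interval $\theta_\sigma,g_\sigma<2\delta$, and $|\Delta|\ge c'|q|$ for some $c'>0$. Thus

$$
\frac{d|q|}{ds}\le-\tfrac12Kc'|q|+\varepsilon c\,e^{-cs}.
$$

So $q$ decays exponentially, and by Eq. (C6) so does $w$. As in case (ii), $W$ converges exponentially to $S_{\sigma_*}\Phi_{\sigma_*}$. ∎
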